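\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\EBIC}{\mathrm{EBIC}_{\gamma}}

\begin{document}

\title{A Short Consistency Proof for Stepwise Variable and Interaction Selection in Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
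We give a short, self-contained proof of the selection consistency of SODA, the forward--backward procedure of Li and Liu for logistic regression with quadratic interactions and $p\le n^{\kappa}$ predictors. The proof has two probabilistic ingredients, both obtained from Markov's inequality: a uniform law of large numbers with no rate, and a bound on an integrated likelihood ratio. We recover the original bound on the number of forward steps. For the backward stage we need only $\gamma>2-1/(2\kappa)$, where $\gamma$ is the tuning parameter of the extended BIC; this threshold does not grow with the model size. Read literally, the original statements are false. They need three qualifications, which concern the preliminary stage of the algorithm, small values of $\gamma$, and the range of models over which a curvature constant is valid. We show by counterexamples that none of the three can be dropped.
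\end{abstract}

\section{Introduction}

Logistic regression with second-order terms is a standard model for classification, and it contains quadratic discriminant analysis (QDA) as a special case. Since $p$ predictors generate about $p^{2}/2$ terms, the model is usable in high dimensions only after most terms have been discarded. \cite{li2016} proposed a stepwise method, SODA, for this purpose. It adds one predictor at a time, along with its interactions with the predictors already chosen, and then deletes single terms. Each move is judged by the extended Bayesian information criterion (EBIC) of \cite{chen2008}. Their main theoretical result is that SODA is selection consistent. It comes in two halves: the forward stage captures all relevant predictors in a bounded number of steps (their Theorem 3), and the backward stage deletes exactly the irrelevant terms (their Theorem 4).

Several authors have proved results of this kind. \cite{wang2009} analyzed forward selection in linear models by showing that each step uses up a definite share of the total sum of squares. For generalized linear models, \cite{chen2012} proved consistency of the EBIC, and \cite{barber2015} treated logistic regression with random covariates. These arguments combine a quadratic expansion of the likelihood with tail bounds for the score. \cite{zheng2020} studied forward selection through local empirical process bounds and uniform convergence rates for estimators in misspecified models, and \cite{pijyan2020} considered a forward--backward procedure. Such tools allow the model size to grow with $n$. Recently, \cite{chardon2026} bounded the binary logistic log-likelihood ratio with no condition on the design, at the price of a term $d\log(en/d)$ in dimension $d$. That term has the same order as the EBIC penalty, so it would change the admissible range of the tuning parameter.

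In the setting of SODA much less is needed, because only two scales occur. A missing relevant predictor costs order $n$ in log-likelihood, and a law of large numbers is enough to detect this. Irrelevant terms gain order $\log n$, and the correct leading constant follows from the fact that a likelihood ratio has mean one. Our proof therefore uses no tail bound for the score, no convergence rate in a misspecified model, no empirical process or matrix concentration inequality, and no earlier theorem on the EBIC. It consists of three short lemmas based on convexity, Taylor's formula and Markov's inequality, and of a direct deduction of each half of the result.

The ingredients have precedents. The count of forward steps is the argument of \cite{wang2009}, which is also visible in the form of the bound in \cite{li2016}. Lemma \ref{lem:curv} is a standard curvature estimate; compare \citet[Theorem 2.1]{barber2015}. Integrating a likelihood ratio is the method of mixtures \citep{robbins1970}, and related exponential bounds appear in \cite{spokoiny2009}. For the backward stage we split a model along a graph of strong dependence, a device used in linear regression by \cite{jin2014}. Uniform bounds on single-term test statistics in nearly orthogonal linear designs were obtained by \cite{bachoc2018}.

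Section \ref{sec:model} recalls the model and the algorithm. Section \ref{sec:theory} states the theorems and compares them with the original ones. Section \ref{sec:examples} presents the counterexamples, and Section \ref{sec:conclusion} discusses limitations. All proofs are in the Supplemental Materials at the end of the article. Part A is the complete consistency proof and does not depend on Part B, which verifies the examples.

\section{Stepwise Selection in the Quadratic Logistic Model}\label{sec:model}

\subsection{The model and the extended BIC}

We observe $n$ independent copies of $(\X,Y)$, with $\X\in\mathbb{R}^{p}$ and $Y\in\{1,\dots,K\}$ for a fixed $K\ge2$. The distribution may depend on $n$. A \emph{term} is one of the $N=p(p+3)/2$ monomials $X_{i}$ and $X_{i}X_{j}$, $i\le j$. The vector $\Z$ lists the constant $Z_{0}=1$ and all terms. For $\theta=(\theta_{1},\dots,\theta_{K-1})$ and $\theta_{K}=0$, put
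\[
p(Y=k\mid\X,\theta)=\frac{\exp(\theta_{k}^{T}\Z)}{\sum_{l=1}^{K}\exp(\theta_{l}^{T}\Z)} .
\]
The data follow this model with parameter $\theta_{0}$. We write $\cA$ for the set of terms having a nonzero coefficient in $\theta_{0}$, and $\cP$ for the set of predictors occurring in these terms.

For a set of terms $\cS$, let $\Theta_{\cS}$ be the space of parameters supported on $\cS\cup\{0\}$. Let $l_{n}$ be the log-likelihood. The empirical and population risks are the convex functions $R_{n}=-l_{n}/n$ and $R=\E R_{n}$, with Hessians $H_{n}$ and $H$. Their infima over $\Theta_{\cS}$ are denoted by $R_{n}(\cS)$ and $R(\cS)$, and their minimizers by $\tilde{\theta}_{\cS}$ and $\theta_{\cS}^{*}$. Both risks equal $\log K$ at $\theta=0$, so
\begin{equation}
0\le R_{n}(\cS)\le\log K.\label{eq:budget}
\end{equation}
The EBIC with tuning constant $\gamma$ is
\[
\EBIC(\cS)=2nR_{n}(\cS)+|\cS|\,\pi_{n},\qquad\pi_{n}=\log n+2\gamma\log p .
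\]

\subsection{The SODA procedure}

For a set of predictors $\cC$, let $\cS(\cC)$ consist of the $|\cC|(|\cC|+3)/2$ terms formed from them. SODA has three stages. Each repeatedly makes the move that gives the smallest EBIC, and ends when no move lowers the EBIC.
\begin{enumerate}
\item \textbf{Preliminary stage.} A move adds one main effect. The effects chosen here are kept in every model of Stage 2.
\item \textbf{Forward stage.} Start from $\cC=\emptyset$. A move adds one predictor to $\cC$, and the model contains all of $\cS(\cC)$. The final set of predictors is $\tilde{\cC}_{F}$.
\item \textbf{Backward stage.} Start from the last model of Stage 2. A move deletes one term. The final set of terms is $\tilde{\cS}$.
\end{enumerate}
Li and Liu introduce Stage 1 to improve empirical performance, and assert that Stage 2 is screening consistent by itself. We accordingly analyze Stages 2 and 3, so that the forward models are exactly the sets $\cS(\cC)$. Example 1 shows that the assertion does not extend to a run that begins with Stage 1.

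\section{Consistency of SODA}\label{sec:theory}

We use the conditions of \cite{li2016}. All constants are independent of $n$, and $\|\cdot\|$ is the Euclidean norm.
\begin{enumerate}
\item[\textbf{(C1)}] $p\le n^{\kappa}$ and $|\cP|\le p_{0}$.
\item[\textbf{(C2)}] Every entry of $\theta_{0}$ is at most $\theta_{\max}$ in absolute value, and every term in $\cA$ has a coefficient of absolute value at least $\theta_{\min}>0$.
\item[\textbf{(C3)}] $\Pr(|Z_{j}-\E Z_{j}|>t)\le C_{1}\exp(-C_{2}t)$ for every term $j$ and every $t>0$.
\item[\textbf{(C4)}] The covariance matrix of the $N$ terms has all its eigenvalues in $[\tau_{1},\tau_{2}]$, where $\tau_{1}>0$.
\end{enumerate}
Centering the terms changes only the intercepts and has no effect on SODA, so we take them to be centered. The forward stage also needs the following condition from the same paper.

\begin{defn}\label{def:detect}
\textbf{(Stepwise detectability)} A predictor $j\notin\cC_{0}$ is detectable given $\cC_{0}$ if, for every $\cC\supseteq\cC_{0}$ with $j\notin\cC$, the largest absolute coefficient in $\theta_{\cS(\cC\cup\{j\})}^{*}$ of a term involving $X_{j}$ lies in $[\theta_{\min},\theta_{\max}]$. Put $\cT_{0}=\emptyset$, and let $\cT_{m}$ be the set of predictors detectable given $\cT_{0}\cup\dots\cup\cT_{m-1}$. We call $\cP$ stepwise detectable if $\cP\subseteq\bigcup_{m}\cT_{m}$.
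\end{defn}

The original bound on the number of forward steps involves a constant $\lambda_{1}$. It is defined in a lemma of the supplement to \cite{li2016}, which we have not seen; their main text invokes that lemma for the convexity of the likelihood problem. We take $\lambda_{1}$ to be a lower bound on the Hessian, and require the bound only along certain segments.

\begin{defn}\label{def:curv}
\textbf{(Curvature constant)} A constant $\lambda_{1}>0$ is a curvature constant for $t$ predictors if, whenever $|\cC|<t$ and $j\notin\cC$, the restriction of $H(\theta)$ to $\Theta_{\cS(\cC\cup\{j\})}$ has smallest eigenvalue at least $\lambda_{1}$ for all $\theta$ on the segment from $\theta_{\cS(\cC)}^{*}$ to $\theta_{\cS(\cC\cup\{j\})}^{*}$.
\end{defn}

Lemma \ref{lem:curv} proves that under (C1)--(C4) a curvature constant exists for each $t$. It also proves that a single constant serves for all $t$ if
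\begin{equation}
\E(u^{T}\Z)^{4}\le B\|u\|^{4}\quad\text{for all }u\label{eq:fourth}
\end{equation}
with some constant $B$. This holds when $\Z$ is sub-exponential as a vector, that is, when (C3) applies to all linear combinations of unit norm. Under (C4) it also holds for Gaussian predictors, and for QDA with class probabilities bounded away from zero, because $\E f^{4}\le81(\E f^{2})^{2}$ for every quadratic polynomial $f$ of a Gaussian vector \citep[Theorem 5.10]{janson1997}.

\begin{thm}\label{thm:forward}
\textbf{\emph{(Forward stage)}} Assume (C1)--(C4), let $\cP$ be stepwise detectable, and let $\gamma\ge0$. Let $Q=\lceil8\lambda_{1}^{-1}\theta_{\min}^{-2}\log K\rceil$, where $\lambda_{1}$ is a curvature constant for $Q$ predictors. Then
\[
\Pr\bigl(\tilde{\cC}_{F}\supseteq\cP\bigr)\to1\qquad\text{and}\qquad\Pr\bigl(|\tilde{\cC}_{F}|\le Q'\bigr)\to1,
\]
where $Q'=Q$ if $\gamma\ge1/2-1/(2\kappa)$, and $Q'=\max\{Q,\lceil6\kappa\rceil\}$ otherwise. Even if no such $\lambda_{1}$ exists, $\Pr(|\tilde{\cC}_{F}|\le t,\ \tilde{\cC}_{F}\not\supseteq\cP)\to0$ for every fixed $t$.
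\end{thm}

This is Theorem 3 of \cite{li2016}, with the same formula for $Q$. The case $Q'=Q$ covers their working choice $\gamma=1/2$ for every $\kappa$. For $\gamma=0$ the bound has to depend on $\kappa$ (Example 2). We have made explicit that $\lambda_{1}$ must be valid for the models that the bound $Q$ allows. This is automatic under (\ref{eq:fourth}), but it does not follow from (C1)--(C4), and without it the theorem can fail for every constant $Q$ (Example 3).

\begin{thm}\label{thm:backward}
\textbf{\emph{(Backward stage)}} Assume (C1)--(C4) and fix an integer $q$. With probability tending to one, the following hold simultaneously for all $\cS\supseteq\cA$ with $|\cS|\le q$.
\begin{enumerate}
\item[(i)] For any fixed $\gamma$, $\EBIC(\cS\setminus\{j\})>\EBIC(\cS)$ for every $j\in\cA$.
\item[(ii)] If $\gamma>2-1/(2\kappa)$, then $\EBIC(\cS\setminus\{j\})<\EBIC(\cS)$ for every $j\in\cS\setminus\cA$.
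\end{enumerate}
\end{thm}

Theorem 4 of \cite{li2016} assumes $\gamma>q-|\cA|-1/(2\kappa)$, and in place of (ii) it asserts that at least one irrelevant term can be deleted. For $q\ge|\cA|+2$, Theorem \ref{thm:backward} implies this and is stronger. For $q=|\cA|+1$ the original threshold is too low: Example 2 shows that $2-1/(2\kappa)$ cannot be reduced. The two theorems combine to give the main result.

\begin{cor}\label{cor:main}
\textbf{\emph{(Selection consistency)}} Under the assumptions of Theorem \ref{thm:forward}, with $\lambda_{1}$ as there and $\gamma>2-1/(2\kappa)$, we have $\Pr(\tilde{\cS}=\cA)\to1$.
\end{cor}

\section{Counterexamples}\label{sec:examples}

Each example below has two classes, coded as $Y=\pm1$, and satisfies (C1)--(C4) and stepwise detectability. The conclusions hold with probability tending to one.

\medskip
\textbf{Example 1.} {\it The preliminary stage.} Let $p=2$, let $X_{1},X_{2}$ be independent standard normal variables, and let the log-odds be $X_{1}+X_{1}X_{2}$. Stage 1 selects $X_{1}$. After that, no single move of Stage 2 lowers the EBIC, so $\tilde{\cC}_{F}=\emptyset$ and the interaction is missed. The extra forward steps that Li and Liu use in their implementation would repair this particular example.

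\medskip
\textbf{Example 2.} {\it Small tuning parameters.} Let $p=\lfloor n^{\kappa}\rfloor$ and $\X\sim\mathcal{N}(0,I_{p})$, and let $Y$ be a fair sign independent of $\X$, so that $\cA=\emptyset$. If $\gamma<2-1/(2\kappa)$, some term $j$ has $\EBIC(\{j\})<\EBIC(\emptyset)$. Thus the conclusion of Theorem \ref{thm:backward}(ii) fails for $q=1$. If $\gamma=0$, then $|\tilde{\cC}_{F}|\ge\kappa-2$, although $\lambda_{1}$ and $Q$ can be chosen independently of $\kappa$.

\medskip
\textbf{Example 3.} {\it Vanishing curvature.} There is a fixed distribution of $Y$ and an infinite sequence of predictors, with log-odds $X_{1}^{2}+X_{1}X_{2}$ plus a constant, that has the following property. If the first $p$ predictors are used and $p\to\infty$, then for every fixed $t$ and $\gamma$ the forward stage begins by adding $t$ irrelevant predictors. In particular, no constant bounds $|\tilde{\cC}_{F}|$. The reason is that the squares of the selected predictors reproduce $X_{1}^{2}$ outside a rare event, on which $Y$ is almost deterministic. This event keeps the covariance matrix well conditioned, but it carries almost no information about the coefficients.

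\section{Concluding Remarks}\label{sec:conclusion}

The consistency of SODA reduces to a uniform law of large numbers and one bound on likelihood ratios. Condition (C3) enters only through the boundedness of each moment. The same lemmas also give the other two theorems of \cite{li2016}, on the convergence rate of the estimators and on the global minimizer of the EBIC; see Section \ref{sec:byproducts}.

The argument is short because the model size is bounded and $p$ grows polynomially. It does not replace the analyses of growing models cited in the introduction. We leave open whether $\tilde{\cC}_{F}$ must still contain $\cP$ when its size is unbounded, as in Example 3. Also, the threshold $2-1/(2\kappa)$ is sharp for the uniform statement in Theorem \ref{thm:backward}, but SODA visits few models and may be consistent for smaller $\gamma$.

\appendix
\section*{Supplemental Materials}

\section{Proofs of the Theorems}

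We abbreviate ``with probability tending to one'' to w.h.p. Before centering, the means $\mu_{j}=\E X_{j}$ are bounded, by (C3), (C4) and the identity
$\mathrm{Cov}(X_{j}^{2},X_{j})=\E(X_{j}-\mu_{j})^{3}+2\mu_{j}\mathrm{Var}(X_{j})$.
Hence all terms have bounded means, and $\|\theta_{0}\|\le M_{0}$ for a constant $M_{0}$ after centering as well. With $\tau=\min\{1,\tau_{1},1/\tau_{2}\}$, condition (C4) gives
\begin{equation}
\tau\|u\|^{2}\le\E(u^{T}\Z)^{2}\le\tau^{-1}\|u\|^{2}\quad\text{for all }u.\label{eq:second}
\end{equation}

\subsection{Three lemmas}

\begin{lem}\label{lem:curv}
All eigenvalues of $H(\theta)$ are at most $1/\tau$. For each $q$ there are constants $M>M_{0}$ and $\lambda>0$ such that, for $|\cS|\le q$ and $\theta,h\in\Theta_{\cS}$,
\[
R(\theta)\ge1+\log K\ \text{ if }\|\theta\|=M,\qquad h^{T}H(\theta)h\ge\lambda\|h\|^{2}\ \text{ if }\|\theta\|\le M+1 .
\]
Under (\ref{eq:fourth}), these constants do not depend on $q$.
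\end{lem}

\begin{proof}
With $p_{k}=p(Y=k\mid\X,\theta)$ and $h_{K}=0$, differentiation gives
\[
h^{T}H(\theta)h=\E\sum_{k<l}p_{k}p_{l}\,(h_{k}^{T}\Z-h_{l}^{T}\Z)^{2}.
\]
The sum is the variance of a variable equal to $h_{k}^{T}\Z$ with probability $p_{k}$. It is therefore at most $\sum_{k}(h_{k}^{T}\Z)^{2}$, which proves the first claim. Keeping only $l=K$ shows that it is at least $(\min_{k}p_{k})^{2}\sum_{k}(h_{k}^{T}\Z)^{2}$.

By (C3), the inequality in (\ref{eq:fourth}) holds for $u$ supported on $\cS\cup\cA\cup\{0\}$, with $B$ depending on $q$. This is the only place where $q$ enters. Let $\theta,h\in\Theta_{\cS\cup\cA}$ with $\|\theta\|\le r$, and let $\Omega=\{\sum_{k}(\theta_{k}^{T}\Z)^{2}\le b^{2}\}$. Since $\Pr(\Omega^{c})\le r^{2}/(\tau b^{2})$, we can choose $b=b(r,\tau,B)$ so that $\{B\Pr(\Omega^{c})\}^{1/2}\le\tau/2$. On $\Omega$, every $p_{k}\ge e^{-2b}/K$. By (\ref{eq:second}) and the Cauchy--Schwarz inequality on $\Omega^{c}$,
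\[
h^{T}H(\theta)h\ge K^{-2}e^{-4b}\sum_{k}\E\bigl[(h_{k}^{T}\Z)^{2}1_{\Omega}\bigr]\ge\tfrac{1}{2}K^{-2}e^{-4b}\tau\|h\|^{2}.
\]
First take $r=M_{0}+1$. As $\nabla R(\theta_{0})=0$, there is a constant $c>0$ with $R(\theta)-R(\theta_{0})\ge c$ whenever $\|\theta-\theta_{0}\|=1$. By convexity, $R(\theta)\ge c\|\theta-\theta_{0}\|$ at all larger distances, which gives $M$. Then $r=M+1$ gives $\lambda$.
\end{proof}

Since $R$ is convex and $R(0)=\log K$, the minimizer $\theta_{\cS}^{*}$ exists, is unique, and has norm less than $M$. So $\lambda$ is a curvature constant for $t$ predictors if $q\ge t(t+3)/2$. Taylor's formula at $\theta_{\cS'}^{*}$ gives
\begin{equation}
R(\cS)-R(\cS')\ge\tfrac{\lambda}{2}\|\theta_{\cS}^{*}-\theta_{\cS'}^{*}\|^{2}\qquad(\cS\subseteq\cS',\ |\cS'|\le q).\label{eq:gap}
\end{equation}
For the pairs of models in Definition \ref{def:curv}, the same holds with $\lambda_{1}$ in place of $\lambda$.

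\begin{lem}\label{lem:lln}
Fix $q$. Uniformly over $|\cS|\le q$ and $\theta\in\Theta_{\cS}$ with $\|\theta\|\le M+1$, both $R_{n}(\theta)-R(\theta)$ and the restriction of $H_{n}(\theta)-H(\theta)$ to $\Theta_{\cS}$ are $o_{p}(1)$. Consequently, w.h.p.\ all the $\tilde{\theta}_{\cS}$ exist and have norm less than $M$, and
\[
\max_{|\cS|\le q}|R_{n}(\cS)-R(\cS)|=o_{p}(1).
\]
\end{lem}

\begin{proof}
If $\bar{\xi}$ is an average of $n$ i.i.d.\ centered variables with bounded $2m$-th moments, expanding the power gives $\E\bar{\xi}^{2m}=O(n^{-m})$. By Markov's inequality with $m$ large, polynomially many sample means converge simultaneously to their expectations, provided each moment of the summands is uniformly bounded.

Let $f_{\theta}$ be the loss $-\log p(Y\mid\X,\theta)$ or one of its second partial derivatives in $\Theta_{\cS}$. The first three derivatives of $x\mapsto\log\sum_{k}e^{x_{k}}$ are bounded. So on the ball, $|f_{\theta}|$ and its Lipschitz constant in $\theta$ are at most $W_{\cS}=c\|\Z_{\cS\cup\{0\}}\|^{3}$ for a constant $c$, and each moment of $W_{\cS}$ is bounded by (C3). There are polynomially many $\cS$, and each ball has an $\varepsilon$-net of size independent of $n$. Apply the previous paragraph to $W_{\cS}$ and to $f_{\theta}$ at the net points. The uniform error is then at most $2\varepsilon\max_{\cS}\E W_{\cS}+o_{p}(1)$, and $\varepsilon$ is arbitrary.

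Finally, by Lemma \ref{lem:curv}, w.h.p.\ $R_{n}>\log K=R_{n}(0)$ on all the spheres of radius $M$. By convexity the minima are attained inside them.
\end{proof}

The bound on $\E W_{\cS}$ also shows that the restriction of $H$ to $\Theta_{\cS}$ is Lipschitz on the ball, uniformly in $\cS$. For $\cS\supseteq\cA$, define
\[
G(h)=l_{n}(\theta_{0}+h)-l_{n}(\theta_{0}),\qquad G_{\cS}=\sup_{h\in\Theta_{\cS}}G(h).
\]

\begin{lem}\label{lem:lr}
Fix $q$, and let $\cF$ be a nonempty, nonrandom family of sets $\cS\supseteq\cA$ with $|\cS|\le q$. Then
\[
\max_{\cS\in\cF}G_{\cS}\le\log|\cF|+o_{p}(\log n).
\]
Moreover, there is a constant $c_{q}$ such that w.h.p.\ $n\|\tilde{\theta}_{\cS}-\theta_{0}\|^{2}\le c_{q}\log n$ for all $\cS\in\cF$.
\end{lem}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and put
\[
I_{\cS}=\int_{\Theta_{\cS}}\exp\bigl\{G(u/\sqrt{n})-\varepsilon\lambda\|u\|^{2}/8\bigr\}\,du .
\]
The likelihood ratio $e^{G(h)}$ has mean one, so $\E I_{\cS}$ is bounded. By Markov's inequality, $\sum_{\cS\in\cF}I_{\cS}=O_{p}(|\cF|)$.

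By Lemmas \ref{lem:curv} and \ref{lem:lln}, w.h.p.\ all the restricted Hessians $H_{n}$ have eigenvalues in $[\lambda/2,2/\tau]$ on the balls of radius $M+1$. Put $u_{\cS}=\sqrt{n}(\tilde{\theta}_{\cS}-\theta_{0})$. Taylor's formula at $\tilde{\theta}_{\cS}$ gives
\[
\|u_{\cS}\|^{2}\le4G_{\cS}/\lambda,\qquad G(u/\sqrt{n})\ge G_{\cS}-1/\tau\quad\text{if }\|u-u_{\cS}\|\le1 .
\]
On this unit ball, $\|u\|^{2}\le8G_{\cS}/\lambda+2$. Integrating over the ball alone gives $I_{\cS}\ge c\,e^{(1-\varepsilon)G_{\cS}}$ with a constant $c>0$. Hence $(1-\varepsilon)\max_{\cF}G_{\cS}\le\log|\cF|+O_{p}(1)$. Since $\log|\cF|=O(\log n)$ and $\varepsilon$ is arbitrary, the first claim follows. The bound on $\|u_{\cS}\|^{2}$ then gives the second.
\end{proof}

\subsection{Proof of Theorem \ref{thm:forward}}

\emph{Screening.} Let $|\cC|<Q$ and $\cC\not\supseteq\cP$. Take the least $m$ with $\cT_{m}\not\subseteq\cC$, and take $j\in\cT_{m}\setminus\cC$. By Definition \ref{def:detect}, the vectors $\theta_{\cS(\cC\cup\{j\})}^{*}$ and $\theta_{\cS(\cC)}^{*}$ differ by at least $\theta_{\min}$ in some coordinate. By (\ref{eq:gap}) and Lemma \ref{lem:lln}, adding $j$ lowers $R_{n}$ by at least
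\[
\lambda_{1}\theta_{\min}^{2}/2-o_{p}(1)\ \ge\ 4Q^{-1}\log K-o_{p}(1),
\]
uniformly in $\cC$. All candidates carry the same extra penalty, which is $O(\log n)$. So w.h.p.\ the stage does not end at any such $\cC$, and the move it makes lowers $R_{n}$ at least as much. By (\ref{eq:budget}), w.h.p.\ there cannot be $\lfloor Q/4\rfloor+1$ such moves. Thus $\cP$ is covered after $T\le Q/4$ moves.

The same argument, with a curvature constant for $t+1$ predictors from Lemma \ref{lem:curv}, shows that w.h.p.\ the stage does not end at any $\cC\not\supseteq\cP$ with $|\cC|\le t$. This is the last claim of the theorem.

\emph{Stopping.} Let $\cS_{t}$ be the model after $t$ moves, and suppose that the stage makes $F=Q'+1$ moves. Both $\cS_{T}$ and $\cS_{F}$ contain $\cA$, and there are at most $p^{F}$ possibilities for $\cS_{F}$. Since the EBIC has decreased, Lemma \ref{lem:lr} gives
\[
(|\cS_{F}|-|\cS_{T}|)\,\pi_{n}<2n\{R_{n}(\cS_{T})-R_{n}(\cS_{F})\}\le2G_{\cS_{F}}\le2F\log p+o_{p}(\log n).
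\]
From $T\le Q'/4$ we get $T(T+3)\le TF$, and so
\[
|\cS_{F}|-|\cS_{T}|\ge F(F+3-T)/2\ge F(2+3Q'/8).
\]
We always have $\pi_{n}\ge\log n$. By the definition of $Q'$, we also have either $\pi_{n}\ge\log p$ or $Q'\ge6\kappa$. In both cases $(2+3Q'/8)\pi_{n}\ge2\log p+\frac{3}{8}\log n$. The two displays are therefore w.h.p.\ incompatible. \qed

\subsection{Proof of Theorem \ref{thm:backward}}

(i) Here $\theta_{\cS}^{*}=\theta_{0}$. By (C2), (\ref{eq:gap}) and Lemma \ref{lem:lln}, deleting $j\in\cA$ raises $2nR_{n}$ by at least $n\{\lambda\theta_{\min}^{2}-o_{p}(1)\}$, uniformly in $\cS$ and $j$. The penalty changes by only $O(\log n)$.

(ii) We bound the cost of deleting $j$ in terms of one model $\cB_{j}$ that does not depend on $\cS$. Fix $\varepsilon>0$. Let $H_{ab}$ be the $(K-1)\times(K-1)$ block of $H(\theta_{0})$ belonging to coordinates $a$ and $b$ of $\Z$. Join $a$ and $b$ by an edge if the Frobenius norm $\|H_{ab}\|$ exceeds $\varepsilon$. Each row of $H(\theta_{0})$ has norm at most $1/\tau$, so all degrees are at most $K/(\tau\varepsilon)^{2}$. Let $\cB_{j}$ be the set of terms within graph distance $q$ of $\cA\cup\{0,j\}$. These $N\le2p^{2}$ sets are nonrandom and of bounded size, so Lemma \ref{lem:lr} gives
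\begin{equation}
\max_{j}G_{\cB_{j}}\le2\log p+o_{p}(\log n).\label{eq:balls}
\end{equation}

Given $\cS$ and $j\in\cS\setminus\cA$, let $\cD$ be the set of vertices reachable from $\cA\cup\{0,j\}$ by paths inside $\cS\cup\{0\}$. Then $\cD\subseteq\cB_{j}\cup\{0\}$. Split $h=\tilde{\theta}_{\cS}-\theta_{0}$ as $h'+h''$, with $h'$ supported on $\cD$ and $h''$ on $\cS\setminus\cD$. No edge joins these two sets, so $|h'^{T}H(\theta_{0})h''|\le\varepsilon(q+1)\|h\|^{2}$. Also,
\[
G(h)-G(h')-G(h'')=-n\int_{0}^{1}\!\!\int_{0}^{1}h'^{T}H_{n}(\theta_{0}+sh'+th'')\,h''\,ds\,dt .
\]
By Lemma \ref{lem:lr}, w.h.p.\ $n\|h\|^{2}\le c_{q}\log n$ for all $\cS$, with $c_{q}$ independent of $\varepsilon$. By Lemma \ref{lem:lln} and the Lipschitz continuity of $H$, the Hessian in the integral is $H(\theta_{0})+o_{p}(1)$ on $\Theta_{\cS}$, uniformly. Since $\theta_{0}+h''\in\Theta_{\cS\setminus\{j\}}$ and $G(h')\le G_{\cB_{j}}$, we obtain from (\ref{eq:balls})
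\[
n\{R_{n}(\cS\setminus\{j\})-R_{n}(\cS)\}\le G(h)-G(h'')\le2\log p+\varepsilon(q+1)c_{q}\log n+o_{p}(\log n),
\]
uniformly in $\cS$ and $j$. On the other hand, $\pi_{n}/2\ge2\log p+\eta\log n$, where $\eta=1/2-\kappa\max\{2-\gamma,0\}>0$. Choose $\varepsilon<\eta/\{(q+1)c_{q}\}$. \qed

\subsection{Proof of Corollary \ref{cor:main}, and two by-products}\label{sec:byproducts}

By Theorem \ref{thm:forward}, w.h.p.\ the backward stage starts from a model that contains $\cA$ and has at most $q=Q'(Q'+3)/2$ terms. By Theorem \ref{thm:backward}, it never deletes a term of $\cA$, and it does not end while any other term remains. \qed

\medskip
The second claim of Lemma \ref{lem:lr} is Theorem 1 of \cite{li2016}, with the rate $(\log n/n)^{1/2}$ in place of $n^{-1/2+\xi}$, $\xi>0$. Their Theorem 2 says that w.h.p.\ $\cA$ minimizes the EBIC among models of size at most $q$, for fixed $q\ge|\cA|$ and $\gamma>2-1/(2\kappa)$. To see this, first let $\cS\not\supseteq\cA$. Then (\ref{eq:gap}) with $\cS'=\cS\cup\cA$ gives $R(\cS)-R(\cA)\ge\lambda\theta_{\min}^{2}/2$, and Lemma \ref{lem:lln} excludes $\cS$. If instead $\cS$ consists of $\cA$ and $m\ge1$ further terms, Lemma \ref{lem:lr} gives $2G_{\cS}\le4m\log p+o_{p}(\log n)$ uniformly, which is w.h.p.\ less than $m\pi_{n}$.

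\section{Verification of the Examples}

In this part the terms are left uncentered, and $\sigma(x)=1/(1+e^{-x})$.

\subsection{Example 1}

The distribution is invariant under $(X_{1},Y)\mapsto(-X_{1},-Y)$. By uniqueness, every risk minimizer is odd in $X_{1}$, so it gives coefficient zero to $X_{2}$, $X_{1}^{2}$ and $X_{2}^{2}$. The function $\psi(c)=\E\{X_{1}\tanh(cX_{1}/2)\}$ is odd and strictly increasing, so $\E(YX_{1})=\E\psi(1+X_{2})>0$. Hence $X_{1}$ is detectable given $\emptyset$, $X_{2}$ is detectable given $\{1\}$, and Stage 1 first selects $X_{1}$.

Every move that remains in Stage 1, and every first move of Stage 2, leaves the risk minimizer $\theta^{*}$ unchanged. In each of these finitely many models, the gradient of $R_{n}$ at $\theta^{*}$ has mean zero and is $O_{p}(n^{-1/2})$. Lemmas \ref{lem:curv} and \ref{lem:lln} then give $R_{n}(\theta^{*})-R_{n}(\cS)=O_{p}(1/n)$. For $\gamma\ge0$ the penalty tends to infinity, so w.h.p.\ all these moves are rejected.

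\subsection{Example 2}

Let $x_{a}\in\mathbb{R}^{n}$ hold the observations of $X_{a}$. Let $r$ be the vector of residuals at some parameter value, that is, the indicators of $y_{i}=1$ minus the fitted probabilities. Since $\sigma'\le1/4$, optimizing the coefficient of a term with values $z\in\mathbb{R}^{n}$ lowers $2nR_{n}$ by at least $4(r^{T}z)^{2}/\|z\|^{2}$. For the terms $X_{a}$ and $X_{a}X_{b}$ with $a\ne b$, we have $\|z\|^{2}/n\to1$ uniformly, as in Lemma \ref{lem:lln}.

At $\theta=0$ we have $r=y/2$. The term $X_{a}X_{b}$ therefore gains at least $\{1+o_{p}(1)\}n\rho_{ab}^{2}$, where
\[
\rho_{ab}=\sum_{i}y_{i}x_{ia}x_{ib}\big/(\|x_{a}\|\|x_{b}\|).
\]
By rotation invariance, the $\rho_{ab}$ with $a<b$ are pairwise independent, with density proportional to $(1-x^{2})^{(n-3)/2}$; compare \cite{cai2013}. Thus $\Pr(n\rho_{ab}^{2}>\beta\log p)=p^{-\beta/2+o(1)}$. For any $\beta\in(0,4)$, Chebyshev's inequality shows that w.h.p.\ at least one of these events occurs. The intercept alone gains $O_{p}(1)$, and $\pi_{n}/\log p\to2\gamma+1/\kappa<4$. This proves the first claim.

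Now let $\gamma=0$ and $|\cC|<\kappa-2$, and take $r$ at $\tilde{\theta}_{\cS(\cC)}$. By Lemma \ref{lem:lr}, $\|r\|^{2}/n\to1/4$ uniformly in $\cC$. Given the responses and the predictors in $\cC$, the variables $r^{T}x_{a}/\|r\|$, $a\notin\cC$, are independent and standard normal. For large $p$, their maximum exceeds $\sqrt{\log p}$ except with probability at most $\exp(-p^{1/3})$. So w.h.p.\ every such $\cC$ admits a move that gains at least $\{\kappa-o_{p}(1)\}\log n$. The penalty for this move is only $(|\cC|+2)\log n$, which proves the second claim.

\subsection{Example 3}

\emph{Magnitudes.} We fix a large constant $a$ and then a small constant $\delta\in(0,1/2)$. Let $J$ be Bernoulli$(\delta)$, let $\omega_{1},\omega_{2},\dots$ be fair signs, and let $X_{2}^{2}$ be uniform on $[1,2]$, all independent. Let $\cG$ be the $\sigma$-field they generate. Let $\nu$ be the length of the initial run of $+1$'s in $\omega$, so that $\Pr(\nu\ge k)=2^{-k}$ and $\E\nu=1$. There is one irrelevant predictor $V_{D}$ for each finite nonempty set $D$ of positive integers. Its \emph{level} is $\max D$, and these predictors are listed by level after $X_{1}$ and $X_{2}$. Put
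\[
g=aJ(\nu-2),\qquad X_{1}^{2}=g+2a+4,\qquad V_{D}^{2}=2+J\prod_{i\in D}\omega_{i},\qquad b_{D}=e^{-a\max D/2}.
\]
Choose $a$ so that $e^{a}\ge40$ and $\sqrt{3}\sum_{D}b_{D}\le1/20$. Condition (C3) holds because $\nu$ has a geometric tail and all predictors other than $X_{1}$ are uniformly bounded.

\emph{Signs.} Let $L=|X_{1}X_{2}|\ge2$. Given $\cG$, draw $Y$ with $\Pr(Y=1)=\sigma(g)$, and then a sign $s$ with $\Pr(s=1)=\sigma(YL)$. For $y=\pm1$, the product $m_{y}=\prod_{D}2\sigma(yb_{D}V_{D})$ is a density for the signs of the $V_{D}$ relative to independent fair signs, and $|\log m_{y}|\le1/20$. Given $(\cG,Y,s)$, draw these signs from the density
\[
\phi_{s}=\frac{m_{1}+m_{-1}}{2}+s\,\frac{m_{1}-m_{-1}}{2\tanh(L/2)}\in[1/2,2].
\]
Since $\E(s\mid\cG,Y)=Y\tanh(L/2)$, their density given $(\cG,Y)$ is $m_{Y}$. This way of simulating a weak experiment from a binary one is borrowed from \cite{kairouz2015}. Finally, take an independent fair sign $\zeta$ and set $X_{1}=\zeta s|X_{1}|$ and $X_{2}=\zeta|X_{2}|$.

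\emph{Detectability.} By Bayes' rule, the log-odds of $Y$ given all predictors is $g+sL=X_{1}^{2}+X_{1}X_{2}-2a-4$. Let $\cC$ be any finite set of irrelevant predictors, and put $v=\sum_{D\in\cC}b_{D}V_{D}$. The sign of $X_{1}$ is independent of $(\cG,Y,(V_{D})_{D})$. So the log-odds given $\cG$, $X_{1}$ and the predictors in $\cC$ is $g+v$, which belongs to the model $\cS(\cC\cup\{1\})$. Hence $X_{1}^{2}$ has coefficient one in every forward model containing $X_{1}$, and $X_{1}X_{2}$ has coefficient one in every forward model containing both predictors. Thus $\cP=\{1,2\}$ is stepwise detectable.

\emph{Condition (C4).} Replacing $\phi_{s}$ by $1$ changes each variance by a factor of at most two. After this replacement, terms that carry different monomials in $\zeta$ and the signs of the $V_{D}$ are uncorrelated, so the covariance matrix is block diagonal. The single terms $V_{D}$ and $V_{D}V_{D'}$, $D\ne D'$, have variances in $[1,9]$. The block of $(X_{1},X_{2})$ is fixed and nonsingular, and each block $(X_{1}V_{D},X_{2}V_{D})$ lies between one and three times it.

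The last block contains $X_{1}X_{2}$, $X_{2}^{2}$, $X_{1}^{2}$ and the $V_{D}^{2}$. The $V_{D}^{2}$ are uncorrelated and have variance $\delta$. It suffices to check that the other three terms are linearly independent modulo the closed span of $1$ and the $V_{D}^{2}$. Every element of that span is a function of $(J,\omega)$ whose conditional mean given $J$ is constant. But $X_{1}X_{2}$ is not $\cG$-measurable, $X_{2}^{2}$ is $\cG$-measurable but not a function of $(J,\omega)$, and $X_{1}^{2}$ is a function of $(J,\omega)$ with $\E(X_{1}^{2}\mid J)=2a+4-aJ$.

\emph{The gain from $X_{1}$.} Write $R[\cC]=R(\cS(\cC))$ and $\Delta(\cC)=R[\cC]-R[\cC\cup\{1\}]\ge0$. Suppose that $\cC$ contains all irrelevant predictors of level at most $k$, where $k\ge0$. The function
\[
g_{k}=aJ\bigl\{\min(\nu,k)-2+(2^{k}+1)1_{\{\nu\ge k\}}\bigr\}
\]
is $J$ times a mean-zero function of $\omega_{1},\dots,\omega_{k}$. It is therefore a linear combination of the $V_{D}^{2}-2$ with $D\in\cC$. It equals $g$ outside the event $\{J=1,\nu\ge k\}$, which has probability $\delta2^{-k}$. On that event, $g\ge a(k-2)$ and $ak\le g_{k}\le a2^{k+1}$. The conditional expected loss of the log-odds $f=g_{k}+v$ is $\log(1+e^{-f})+\sigma(-g-v)f$, and $|v|\le1$. Hence
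\[
\Delta(\cC)\le\delta2^{-k}\bigl\{e^{1-ak}+e^{1-a(k-2)}(a2^{k+1}+1)\bigr\}\le e^{-a(k+1)}/20
\]
for all $k\ge0$, once $\delta$ is small enough in terms of $a$.

\emph{The forward path.} For $D\notin\cC$, let $\Gamma_{D}=R[\cC\cup\{1\}]-R[\cC\cup\{1,D\}]$. This is the mean Kullback--Leibler divergence between Bernoulli laws with log-odds $g+v+b_{D}V_{D}$ and $g+v$. Taylor's formula gives $b_{D}^{2}/10\le\Gamma_{D}\le b_{D}^{2}$, where the lower bound uses only the event $J=0$.

Suppose that $\cC$ contains all of levels $1,\dots,k$ but not all of level $k+1$, and measure risks relative to $R[\cC\cup\{1\}]$. Adding $V_{D}$ gives $\Delta(\cC\cup\{D\})-\Gamma_{D}$. This is at most $-e^{-a(k+1)}/20$ at level $k+1$, and at least $-e^{-a(k+1)}/40$ at higher levels. Adding $X_{1}$ gives zero, and making no move gives $\Delta(\cC)\ge0$. Adding $X_{2}$ also gives $\Delta(\cC)$: since $X_{2}$ is independent of $(Y,(V_{D})_{D})$, averaging the log-odds over $X_{2}$ cannot increase the risk. So the best move is to add a predictor of level $k+1$, by a margin that does not depend on $n$. By Lemma \ref{lem:lln} and induction, for every fixed $t$ the forward stage w.h.p.\ begins by adding $t$ irrelevant predictors.

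\end{document}
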